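# ON A SHORT PROOF OF THE CHARACTERIZATION OF MAXIMAL COVERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Escudero and Muñoz showed that the maximal covers implied by a 0-1 knapsack constraint are exactly the extensions of its strong covers. Here the weights are positive and sorted, no weight exceeds the capacity, and their sum does. This paper gives a short, self-contained proof under the same assumptions, allowing covers with complemented variables and with variables absent from the constraint. One direction follows by minimizing a sum of indices. In the other, the coefficients of a dominating inequality are read off from pairs of adjacent 0-1 points. No general criterion for implication or domination is needed.

**Key words:** maximal covers, strong covers, knapsack constraints, dominated inequalities.

**MSC:** 90C10

## RESUMEN

Escudero y Muñoz probaron que los cubrimientos maximales implicados por una restricción de tipo mochila 0-1 son exactamente las extensiones de sus cubrimientos fuertes. Se supone que los pesos son positivos y están ordenados, que ninguno supera la capacidad y que su suma sí la supera. Aquí se da una demostración breve y autocontenida bajo las mismas hipótesis, que no requiere ningún criterio general de implicación ni de dominación.

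**Palabras clave:** cubrimientos maximales, cubrimientos fuertes, restricciones de tipo mochila, desigualdades dominadas.

## 1. INTRODUCTION

Let a 0-1 program have variables $x_j$, $j\in J=\{1,\dots,n\}$, and let one of its constraints be

$$\sum_{j\in J_0}a_jx_j\le b, \tag{1}$$

where $J_0\subseteq J$. Throughout the paper the data are real numbers satisfying

$$0<a_j\le b\ \ \forall j\in J_0,\qquad a_j\le a_{j'}\ \ \forall j,j'\in J_0\text{ with }j<j',\qquad \sum_{j\in J_0}a_j>b. \tag{2}$$

The LP relaxation of the program can often be tightened with consequences of (1) whose coefficients are $0$, $1$ or $-1$. Among these cover inequalities, the ones that no other dominates are called maximal. Escudero-Muñoz (2002, Theorems 5 and 6) proved that each of them comes from the extension of a unique minimal cover, and that the minimal covers which occur are the strong covers of Balas (1975). An enumeration procedure is given in Muñoz (2003).

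Balas (1975) had proved non-domination when the competitors are extensions of minimal covers of the same cardinality. To admit every implied cover as a competitor, Escudero and Muñoz first determine when an arbitrary cover is implied, and when one arbitrary cover dominates another. They then eliminate complemented and absent variables, reduce maximality to a local condition, and express that condition through the weights. General domination or redundancy criteria also underlie the related work of Hooker (1992) on prime cuts, Barth (1994) on extended clauses and Glover-Sherali (2008) on second-order covers.

The contribution of this paper is a proof of the full theorem that does without this sequence of reductions. It consists of the classical validity lemma for extensions and two short propositions. The main observation is that a valid inequality dominating an extension must hold at certain feasible points, and must fail when one more variable is set to 1. For a strong cover this fixes every coefficient.

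Several ingredients are borrowed. The feasible points just mentioned are those of the classical facet proofs, see Balas (1975), Hammer **et al.** (1975) and Wolsey (1975). Identifying an inequality from its tight points is a standard polyhedral technique, see Nemhauser-Wolsey (1988). The starting set and the two exchanges in Proposition 1 have counterparts in Theorem 5 and Proposition 7 of Escudero-Muñoz (2002). No result from these works is assumed.

Section 2 fixes the notation and proves the validity lemma. Section 3 contains the two propositions, and Section 4 deduces the characterization. Section 5 concludes.

## 2. IMPLIED COVERS AND EXTENSIONS

Put $a_j=0$ for $j\in J\setminus J_0$, and renumber the variables so that these indices come first, keeping the order within $J_0$. Then $0\le a_1\le\dots\le a_n$.

For $T\subseteq J$ write $X(T)=\sum_{j\in T}x_j$, and similarly $a(T)$ and $c(T)$ for vectors $a$ and $c$. The sets $T\cup\{j\}$ and $T\setminus\{j\}$ are written $T+j$ and $T-j$. A set satisfies or violates an inequality according as its incidence vector does. It is **feasible** if it satisfies (1), and **infeasible** otherwise. By (2), $J$ is infeasible and every infeasible set has at least two elements.

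**Definition 1.** A **cover** consists of a set $C\subseteq J$, split into disjoint parts $C^+$ and $C^-$, and an integer $k$ with $1\le k\le|C|$. Its **induced inequality** is

$$X(C^+)-X(C^-)\le d,\qquad\text{where } d=k-|C^-|. \tag{3}$$

The cover is **implied** by (1) if every feasible set satisfies (3).

Inequality (3) determines $C^+$, $C^-$ and $k$, so a cover will be identified with its inequality.

**Definition 2.** The **extension** of an infeasible set $D$ is $E(D)=D\cup\{j\in J\mid j>\max D\}$. The associated inequality is

$$I(D):\qquad X(E(D))\le|D|-1.$$

The indices added to $D$ all lie in $J_0$, because $\max D$ does. Since $D$ consists of the $|D|$ smallest indices of $E(D)$, the inequality $I(D)$ determines $D$.

The next lemma is well known.

**Lemma 1.** If $D$ is infeasible, then $I(D)$ is a cover implied by (1).

**Proof.** It is a cover, since $1\le|D|-1\le|E(D)|$. A set violating it contains some $T\subseteq E(D)$ with $|T|=|D|$. The sets $T\setminus D$ and $D\setminus T$ have the same size, and every index in the first exceeds every index in the second. Hence $a(T)\ge a(D)>b$, and the violating set is infeasible. ∎

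## 3. DOMINATION AND STRONG COVERS

**Definition 3.** One inequality **dominates** another if every point of $[0,1]^n$ satisfying the first satisfies the second. A cover implied by (1) is **maximal** if no different cover implied by (1) dominates it.

**Definition 4.** An infeasible set $D$ is a **minimal cover** if

$$D-i\ \text{ is feasible}\quad\forall i\in D. \tag{4}$$

It is a **strong cover** if, in addition,

$$D-\max D+j\ \text{ is feasible}\quad\forall j\in J\setminus E(D). \tag{5}$$

**Note.** Escudero and Muñoz define a minimal cover as an implied cover $X(D)\le k$ with $k<|D|$ that satisfies (4). The sets obtained are the same, because such an implied cover exists on $D$ exactly when $D$ is infeasible.

Proposition 1 shows that the extensions of strong covers dominate all implied covers. Proposition 2 shows that they are themselves maximal.

**Proposition 1.** Every cover implied by (1) is dominated by $I(D)$ for some strong cover $D$.

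**Proof.** Let (3) be the cover. The empty set is feasible, so $d\ge0$. There is at least one infeasible set $D$ such that $I(D)$ dominates (3). Indeed, if $d\ge|C^+|$, then (3) holds on all of $[0,1]^n$ and $D=J$ will do. Otherwise let $D$ consist of the $d+1$ smallest indices of $C^+$. It violates (3), so it is infeasible, and $I(D)$ dominates (3) because $C^+\subseteq E(D)$ and $|D|-1=d$.

Among all such sets choose $D$ with the least sum of indices. Suppose that it is not a strong cover.

- If some $D'=D-i$ with $i\in D$ is infeasible, then $E(D)\subseteq E(D')+i$ and $|D'|=|D|-1$.
- If some $D'=D-\max D+j$ with $j\notin E(D)$ is infeasible, then $j<\max D$, so $E(D)\subseteq E(D')$ and $|D'|=|D|$.

In either case $I(D')$ dominates $I(D)$, hence also (3), and $D'$ has a smaller sum of indices. This contradicts the choice of $D$. ∎

**Proposition 2.** If $D$ is a strong cover, then the only cover implied by (1) that dominates $I(D)$ is $I(D)$ itself.

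**Proof.** Write such a cover as $\sum_{j\in J}c_jx_j\le d$, with $c_j\in\{-1,0,1\}$ and $d$ an integer. Suppose that $T$ is feasible, $i\notin T$, and $T+i$ violates $I(D)$. Then $T$ satisfies the dominating inequality and $T+i$ violates it, that is,

$$c(T)\le d<c(T)+c_i.$$

These numbers are integers and $c_i\le1$, so

$$c_i=1\quad\text{and}\quad c(T)=d. \tag{6}$$

Conditions (4) and (5) allow three choices of $T$ and $i$.

- For $i\in D$, take $T=D-i$. By (6), $c_i=1$ for all $i\in D$, and therefore $d=|D|-1$.
- For $i\in E(D)\setminus D$, take $T=D-\max D$. By (6), $c_i=1$.
- For $j\in J\setminus E(D)$, take $T=D-\max D+j$ and $i=\max D$. By (6), $|D|-1+c_j=d$, so $c_j=0$.

Thus the cover is $I(D)$. ∎

## 4. CHARACTERIZATION OF THE MAXIMAL COVERS

Claims (b) and (c) below are Theorems 5 and 6 of Escudero-Muñoz (2002).

**Theorem 1.** Let constraint (1) satisfy (2).

(a) The map $D\mapsto I(D)$ is a bijection from the strong covers onto the maximal covers.

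(b) If $C$ is a maximal cover, then there is exactly one minimal cover $D$ with $E(D)=C$.

(c) Let $D$ be a minimal cover. Then $I(D)$ is maximal if and only if either $E(D)=J_0$, or $E(D)\subsetneq J_0$ and

$$a(D-\max D)+a_{\max(J_0\setminus E(D))}\le b. \tag{7}$$

**Proof.** (a) If $D$ is strong, then $I(D)$ is maximal by Lemma 1 and Proposition 2. Conversely, by Proposition 1 a maximal cover is dominated by some $I(D)$ with $D$ strong. It equals $I(D)$, since $I(D)$ is an implied cover. Finally, $I(D)$ determines $D$.

(b) Existence follows from (a). Two minimal covers with extension $C$ are both initial segments of $C$, so one contains the other. By (4) they are equal.

(c) By (4), $D$ has no index of weight zero, so $E(D)\subseteq J_0$. By (a), and since $I(D)$ determines $D$, the cover $I(D)$ is maximal if and only if (5) holds. For $j\notin J_0$, condition (5) follows from (4). Among the indices of $J_0\setminus E(D)$, if there are any, it is enough to test the largest, which gives (7). ∎

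Theorems 3 and 4 of the same paper give a maximality test that does not mention minimal covers. It follows from Theorem 1. Let $m_l(C)$ denote the set of the $l$ smallest indices of $C$.

**Corollary 1.** Let $C\subseteq J_0$ be infeasible and let $k=\max\{l\mid a(m_l(C))\le b\}$. Then $X(C)\le k$ is a maximal cover if and only if both of the following hold:

(i) $a(m_k(C-\min C))\le b$.

(ii) $C=J_0$, or $a(m_k(C))+a_{\max(J_0\setminus C)}\le b$.

**Proof.** The set $D=m_{k+1}(C)$ is infeasible, and $C\subseteq E(D)\subseteq J_0$. No other set can have $X(C)\le k$ as its associated inequality. So, by Theorem 1(a), this cover is maximal if and only if $E(D)=C$ and $D$ is strong.

Condition (i) says that $D-\min D$ is feasible, which is equivalent to (4). Condition (ii) forces $E(D)=C$, since any $j\in E(D)\setminus C$ would give $a(m_k(C))+a_j\ge a(D)>b$. When (4) holds and $E(D)=C$, condition (ii) is the condition in Theorem 1(c), which is equivalent to (5). ∎

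**Example 1.** The constraint

$$2x_1+3x_2+3x_3+5x_4+6x_5+7x_6+7x_7\le12 \tag{8}$$

is taken from Example 3 of Escudero-Muñoz (2002). It implies the cover

$$x_1+x_2-x_3+x_4+x_6\le3. \tag{9}$$

The proof of Proposition 1 starts from $\{1,2,4,6\}$, of weight 17. Deleting 2 gives $\{1,4,6\}$, of weight 14. Exchanging 6 for 5 then gives $\{1,4,5\}$, of weight 13, which is strong because $a_4+a_5=11$ and $a_1+a_4+a_3=10$. Hence (9) is dominated by the maximal cover

$$x_1+x_4+x_5+x_6+x_7\le2.$$

**REMARK.** In the text of Escudero-Muñoz (2002) consulted here, the sum in Theorem 6 omits the smallest index of the minimal cover, whereas (7) omits the largest. The former is a misprint, as their Theorem 3 and Example 3 both agree with (7). For instance, they correctly list the extension of $D=\{2,4,5\}$ as maximal for (8). The left-hand side of (7) is then 11, while omitting the smallest index would give $14>12$.

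## 5. CONCLUSIONS

Under the standard assumptions (2), the correspondence between maximal covers and strong covers follows from the validity of extensions, one extremal choice, and the integrality argument (6). Complemented variables and variables outside the constraint need no separate reduction. The proof of Proposition 2 uses only 0-1 points, so the maximal covers remain the same if $[0,1]^n$ is replaced by $\{0,1\}^n$ in Definition 3.
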